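\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\hat}[1]{\widehat{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\lamCV}{\widehat{\lambda}_n}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ols}{\hat\theta(0)}
\newcommand{\lasso}{\hat\theta(\lambda)}
\newcommand{\loo}[1]{\hat\theta^{(i)}(#1)}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Leave-one-out cross-validation keeps the lasso\\ close to least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The tuning parameter of the lasso is usually chosen by
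  cross-validation. Homrighausen and McDonald showed that, for a fixed
  number of predictors and a regular design, the leave-one-out choice
  is risk consistent. Their argument goes through uniform convergence
  of the cross-validation curve to the risk curve. We give a short,
  elementary proof that never compares these curves. The leave-one-out
  error is always at least the training error, and at zero penalty the
  two agree up to a factor $1+O(1/n)$. By Pythagoras' theorem, the
  selected fit is therefore close to the least squares fit. The proof
  needs only two moments of the noise and gives the rate $O(1/n)$.
\end{abstract}

\section{Introduction}

The lasso \citep{Tibshirani1996,ChenDonoho1998} is one of the standard
ways to fit the linear model
\[
  Y=\X\theta+\sigma W.
\]
Here $Y\in\R^n$ is observed, $\X\in\R^{n\times p}$ is a nonrandom
matrix of rank $p$ with rows $X_i^\top$, and $W$ is noise. For a
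penalty level $\lambda\ge0$, the estimator is
\begin{equation}
  \lasso:=\argmin_{b\in\R^p}\ \frac1{2n}\norm{Y-\X b}_2^2+\lambda\norm{b}_1,
  \label{eq:lasso}
\end{equation}
so that $\ols$ is ordinary least squares. Classical asymptotic theory
\citep{KnightFu2000} treats nonrandom sequences of penalties. In
applications the penalty is computed from the same data as the fit,
most often by cross-validation.

Homrighausen and McDonald \citep{HM2014} showed that, for fixed $p$,
leave-one-out cross-validation asymptotically attains the risk of the
best nonrandom penalty. They split the difference between the
cross-validation score and the risk into three terms and bound each
uniformly in $\lambda$. Their tools include the piecewise linearity of
the lasso path, a limit theorem from \citep{KnightFu2000}, the Skorohod
representation, stochastic equicontinuity, and a tail bound for
quadratic forms in sub-Gaussian vectors.

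Most later work concerns other settings. High-dimensional risk bounds
for $K$-fold cross-validation and its variants appear in
\citep{ChatterjeeJafarov2015,HM2017,Chetverikov2021}. For fixed $p$ and
fixed $K$, Choudhury and Das \citep{ChoudhuryDas2025} obtain
$\sqrt n$-consistency and a limit law under sixth-moment conditions,
again using stochastic equicontinuity. Zhu and Jiang
\citep{ZhuJiang2027} prove uniform convergence of the leave-one-out
score for Gaussian designs with $p$ proportional to $n$. These papers
address finer or harder questions than ours, and we know of no earlier
short proof of the theorem in \citep{HM2014}.

This paper gives one. Its ingredients are old. That an empirical risk
minimizer fits a point no better after the point is deleted is familiar
in learning theory; see Kearns and Ron \citep{KearnsRon1999} and the
positivity property of Mukherjee, Niyogi, Poggio, and Rifkin
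\citep{Mukherjee2006}. The formula for deleted least squares residuals
is the one behind Allen's PRESS statistic \citep{Allen1974}. The
identity that recovers the penalty from the lasso residuals appears in
Osborne, Presnell, and Turlach \citep{Osborne2000}. Our contribution is
the observation that these three facts suffice. In particular, there is
no need to bound how far the lasso moves when an observation is deleted.
All three facts are proved below, and the only result about the lasso
that we quote is its subgradient optimality condition.

Section~\ref{sec:notation} states the theorem and the chain of
inequalities behind it. Section~\ref{sec:prelim} records two elementary
lemmas, and Section~\ref{sec:proofs} contains the proof.
Section~\ref{sec:discussion} describes the scope and limits of the
argument.

\section{Notation, assumptions, and main results}
\label{sec:notation}

The dimension $p$ and the noise scale $\sigma$ are fixed. The two
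conditions on the design are those of \citep{HM2014}.

\medskip\noindent\textbf{Assumption A:}
$C_n:=n^{-1}\X^\top\X$ converges to a positive definite matrix $C$.

\medskip\noindent\textbf{Assumption B:}
$\norm{X_i}_2\le C_X<\infty$ for all $i$ and $n$.

\medskip
Write $\norm{x}_{C_n}^2=x^\top C_nx$. The loss, the predictive risk,
and the training error are
\[
  L_n(\lambda):=\norm{\lasso-\theta}_{C_n}^2,\qquad
  R_n(\lambda):=\E L_n(\lambda)+\sigma^2,\qquad
  T_n(\lambda):=\frac1n\norm{Y-\X\lasso}_2^2 .
\]
The leave-one-out fits and the cross-validation score are
\[
  \loo{\lambda}\in\argmin_{b\in\R^p}\ \frac1{2m}\sum_{j\ne i}(Y_j-X_j^\top b)^2+\lambda\norm{b}_1,
  \qquad
  \hat R_n(\lambda):=\frac1n\sum_{i=1}^n\bigl(Y_i-X_i^\top\loo{\lambda}\bigr)^2 .
\]
Both $m=n$ and $m=n-1$ are natural when a row is deleted from
\eqref{eq:lasso}. We allow either, and put $\rho:=m/n\in[1/2,1]$.

As in \citep{HM2014}, the oracle penalty $\lambda_n$ minimizes $R_n$
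over $[0,\infty)$, and $\Lambda\subset[0,\infty)$ is a fixed compact set
assumed to contain every $\lambda_n$. The cross-validated penalty
$\lamCV$ is any measurable minimizer of $\hat R_n$ over $\Lambda$.

The conclusion in \citep{HM2014} is written
$R_n(\lamCV)-R_n(\lambda_n)\to0$, and its first term has two possible
meanings. It may be the number $\E L_n(\lamCV)+\sigma^2$, in which the
expectation also averages over the choice of penalty. It may also be the
random variable obtained by evaluating the function $R_n$ at $\lamCV$.
We reserve the symbol $R_n(\lamCV)$ for the latter and prove both
versions.

\begin{theorem}[Main Theorem]
  \label{thm:main}
  Let Assumptions A and B hold, and let the $W_i$ be uncorrelated with
  $\E W_i=0$ and $\E W_i^2\le\tau^2<\infty$. Then
  \[
    \bigl|\E L_n(\lamCV)+\sigma^2-R_n(\lambda_n)\bigr|=O(1/n)
    \qquad\text{and}\qquad
    \E\bigl|R_n(\lamCV)-R_n(\lambda_n)\bigr|=O(1/n).
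  \]
\end{theorem}

This contains the main theorem of \citep{HM2014}. There the $W_i$ are
independent with $\E e^{tW_i}\le e^{\tau^2t^2/2}$ for all $t$, and
expanding at $t=0$ gives $\E W_i=0$ and $\E W_i^2\le\tau^2$. The further
hypothesis $\norm{\theta}_1\le C_\theta$ made there is not needed.

Let $H:=\X(\X^\top\X)^{-1}\X^\top$, and let $h:=\max_iH_{ii}$ be the
largest leverage. In the main case $0\in\Lambda$, the proof rests on the
chain
\begin{equation}
  T_n(\rho\lamCV)
  \ \overset{(a)}{\le}\ \hat R_n(\lamCV)
  \ \le\ \hat R_n(0)
  \ \overset{(b)}{\le}\ \frac{T_n(0)}{(1-h)^2},
  \label{eq:chain}
\end{equation}
whose middle step is the definition of $\lamCV$. Since $h=O(1/n)$, the
fit on the left almost minimizes the training error, and so it lies near
$\ols$. Steps $(a)$ and $(b)$ are proved in Section~\ref{sec:proofs}.

Below, $U\lesssim V$ means that $U\le KV$ for all $n\ge n_0$, where $K$
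and $n_0$ are nonrandom and do not depend on $\lambda$ or $\theta$.
Between random quantities, such a bound holds for every value of $W$.

\section{Preliminary material}
\label{sec:prelim}

Neither lemma in this section involves cross-validation.

\subsection{Least squares}

The residual $Y-\X\ols$ is orthogonal to the columns of $\X$, so
Pythagoras' theorem gives
\begin{equation}
  T_n(\lambda)=T_n(0)+\norm{\lasso-\ols}_{C_n}^2 .
  \label{eq:pythagoras}
\end{equation}
The distribution of the noise enters the proof only through the next
lemma.

\begin{lemma}
  \label{lem:ols}
  Under the hypotheses of Theorem~\ref{thm:main},
  \[
    h\lesssim 1/n,\qquad \E L_n(0)\le\sigma^2\tau^2p/n,\qquad \E T_n(0)\le\sigma^2\tau^2 .
  \]
\end{lemma}

\begin{proof}
  By Assumptions A and B, $H_{ii}=X_i^\top C_n^{-1}X_i/n\lesssim1/n$
  uniformly in $i$. For the other two bounds, take expectations in
  $nL_n(0)=\sigma^2W^\top HW$ and $nT_n(0)\le\sigma^2\norm{W}_2^2$, and
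  use $\sum_iH_{ii}=p$.
\end{proof}

\subsection{The size of the lasso's error}

Up to the least squares error, the loss has the same order as a
nonrandom function of the penalty. This one fact handles the factor
$\rho$, the case $0\notin\Lambda$, and the two meanings of the risk.
Define
\[
  g_n(\lambda):=\min\{\lambda,\norm{C_n\theta}_\infty\},
\]
and note that
\begin{equation}
  g_n(\lambda)\le Kg_n(\lambda')\quad\text{whenever $K\ge1$ and $\lambda\le K\lambda'$.}
  \label{eq:scaling}
\end{equation}

\begin{lemma}
  \label{lem:size}
  Under Assumption A, for all $\lambda\ge0$,
  \[
    L_n(\lambda)\lesssim g_n(\lambda)^2+L_n(0)
    \qquad\text{and}\qquad
    g_n(\lambda)^2\lesssim L_n(\lambda)+L_n(0).
  \]
\end{lemma}

\begin{proof}
  Since $\X^\top Y/n=C_n\ols$, a vector $b$ solves \eqref{eq:lasso} if
  and only if $C_n(\ols-b)=\lambda s$ for some $s\in[-1,1]^p$ with
  $s_j=\operatorname{sign}(b_j)$ whenever $b_j\ne0$. If
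  $\lambda\ge\norm{C_n\ols}_\infty$, this gives $\lasso=0$. Otherwise
  $\lasso\ne0$, and so $\norm{s}_\infty=1$. In both cases,
  \[
    \norm{C_n(\ols-\lasso)}_\infty=\min\{\lambda,\norm{C_n\ols}_\infty\}.
  \]
  Replacing $\ols$ by $\theta$ changes each side by at most
  $\norm{C_n(\ols-\theta)}_\infty$. Hence
  \[
    \Bigl|\,\norm{C_n(\lasso-\theta)}_\infty-g_n(\lambda)\Bigr|
    \le2\norm{C_n(\ols-\theta)}_\infty .
  \]
  Both claims follow, because Assumption A gives
  $\norm{x}_{C_n}\lesssim\norm{C_nx}_\infty\lesssim\norm{x}_{C_n}$
  uniformly in $x\in\R^p$.
\end{proof}

\section{Proofs}
\label{sec:proofs}

We verify the two marked steps of \eqref{eq:chain} and then deduce the
theorem. Both steps hold for every $Y\in\R^n$.

\begin{proposition}[Step $(a)$]
  \label{prop:a}
  For all $\lambda\ge0$, $T_n(\rho\lambda)\le\hat R_n(\lambda)$.
\end{proposition}

\begin{proof}
  Fix $i$, and put $f(b)=(Y_i-X_i^\top b)^2$ and
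  $F(b)=\sum_{j\ne i}(Y_j-X_j^\top b)^2+2m\lambda\norm{b}_1$. Then
  $u=\loo{\lambda}$ minimizes $F$, and $v=\hat\theta(\rho\lambda)$
  minimizes $F+f$. Therefore
  \[
    F(v)+f(v)\le F(u)+f(u)\le F(v)+f(u),
  \]
  so $f(v)\le f(u)$. Now average over $i$.
\end{proof}

\begin{proposition}[Step $(b)$]
  \label{prop:b}
  If $h<1$, then $\hat R_n(0)\le(1-h)^{-2}\,T_n(0)$.
\end{proposition}

\begin{proof}
  Let $e_i=Y_i-X_i^\top\loo{0}$ and $r_i=Y_i-X_i^\top\ols$. The normal
  equations without row $i$ say that $\X^\top(Y-\X\loo{0})=X_ie_i$.
  Multiplying by $X_i^\top(\X^\top\X)^{-1}$ gives $e_i-r_i=H_{ii}e_i$.
  Thus $|e_i|\le|r_i|/(1-h)$. Square and average over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Put $\Delta_n:=L_n(0)+(1+T_n(0))/n$. By Lemma~\ref{lem:ols} and the
  optimality of $\lambda_n$,
  \begin{equation}
    \E\Delta_n\lesssim1/n
    \qquad\text{and}\qquad
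    0\le R_n(\lambda_n)-\sigma^2=\E L_n(\lambda_n)\le\E L_n(0)\lesssim1/n .
    \label{eq:oracle}
  \end{equation}
  We claim that $g_n(\lamCV)^2\lesssim\Delta_n$.

  If $0\in\Lambda$, then \eqref{eq:chain} holds for large $n$. With
  \eqref{eq:pythagoras} and $h\lesssim1/n$, it gives
  \begin{equation}
    \norm{\hat\theta(\rho\lamCV)-\ols}_{C_n}^2
    \le\bigl((1-h)^{-2}-1\bigr)T_n(0)\lesssim T_n(0)/n .
    \label{eq:close}
  \end{equation}
  So $L_n(\rho\lamCV)\lesssim\Delta_n$ by the triangle inequality. By
  \eqref{eq:scaling} and Lemma~\ref{lem:size},
  \[
    g_n(\lamCV)^2\le4g_n(\rho\lamCV)^2\lesssim L_n(\rho\lamCV)+L_n(0)\lesssim\Delta_n .
  \]

  If $0\notin\Lambda$, then $\lamCV\le(\max\Lambda/\min\Lambda)\lambda_n$.
  Using \eqref{eq:scaling}, and taking expectations in the second bound
  of Lemma~\ref{lem:size} at the nonrandom point $\lambda_n$, we get
  \[
    g_n(\lamCV)^2\lesssim g_n(\lambda_n)^2\lesssim\E L_n(\lambda_n)+\E L_n(0)\lesssim1/n\le\Delta_n .
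  \]
  This proves the claim.

  The first bound of Lemma~\ref{lem:size} and its expectation give
  $L_n(\lambda)\lesssim g_n(\lambda)^2+L_n(0)$ and
  $R_n(\lambda)-\sigma^2\lesssim g_n(\lambda)^2+1/n$, for all $\lambda$
  at once. Setting $\lambda=\lamCV$ yields
  \begin{equation}
    0\le L_n(\lamCV)\lesssim\Delta_n
    \qquad\text{and}\qquad
    0\le R_n(\lamCV)-\sigma^2\lesssim\Delta_n .
    \label{eq:final}
  \end{equation}
  Taking expectations and using \eqref{eq:oracle} proves both
  assertions.
\end{proof}

\section{Discussion and future work}
\label{sec:discussion}

In fixed dimension, least squares is already risk consistent. To prove
the same for cross-validation, it is enough to show that it cannot select
a fit far from least squares, and \eqref{eq:close} shows this for every
data set. We did not need $\hat R_n$ to estimate $R_n$. Under the
hypotheses of the theorem it need not do so, since the $W_i$ are not
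required to have unit variance.

The argument gives two further conclusions. First, suppose that the
$W_i$ are independent with bounded fourth moments, as they are in
\citep{HM2014}. Then
$\E L_n(0)^2\lesssim n^{-4}\,\E\norm{\X^\top W}_2^4\lesssim n^{-2}$ and
$\E T_n(0)^2\lesssim1$, so $\E\Delta_n^2$ is summable. Hence
$\Delta_n\to0$ almost surely, and \eqref{eq:oracle} and \eqref{eq:final}
show that $R_n(\lamCV)-R_n(\lambda_n)\to0$ almost surely as well.

Second, when $m=n$ and $0\in\Lambda$, the bound on $\E L_n(\lamCV)$ does
not need Lemma~\ref{lem:size}. For any full-rank design with $h<1$, the
first inequality in \eqref{eq:close} and Minkowski's inequality give
\[
  \E L_n(\lamCV)\le\sigma^2\tau^2\Bigl(\sqrt{p/n}+\sqrt{(1-h)^{-2}-1}\Bigr)^2 .
\]
Since $p/n\le h$, the right side tends to zero whenever $h\to0$, even if
$p$ grows. Propositions~\ref{prop:a} and~\ref{prop:b} use no property of
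the $\ell^1$ norm. This bound therefore holds for any real-valued
penalty, convex or not, provided the global minimizers exist and are
chosen measurably.

The comparison with least squares is also the limitation of the method.
It does not give consistency when $p$ is proportional to $n$, and it
does not apply when $p>n$. Nor does it show that cross-validation
captures the improvement over least squares that sparsity can offer. It
would be interesting to know whether Proposition~\ref{prop:a}, combined
with a comparison point other than $\lambda=0$, can shorten the proofs in
those settings.

\end{document}
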